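\documentclass[oneside,english]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\def\M{\mathcal{M}}
\def\E{\mathbb{E}}
\def\d{\,\mathrm{d}}
\def\IG{I_{\mathrm{G}}}
\def\Isym{I_n^{\mathrm{sym}}}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Asymptotic Isoperimetry for Symmetric Sets]{Asymptotic Isoperimetry for Symmetric Sets and the Price of Symmetry in Product Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

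\begin{abstract}
On the $n$-fold product of a weighted Riemannian manifold with nonnegative Bakry--\'Emery curvature, Yu expressed the isoperimetric profile at exponentially small volumes through the convex envelope of the tradeoff $\Theta$ between entropy and Fisher information. His optimal sets treat the coordinates unequally. We ask what the profile becomes for sets that are invariant under permutations of the coordinates.

For a compact factor of any curvature, closed or with convex boundary, we answer this as $n\to\infty$, uniformly over all volumes $0<a\le1/2$. The answer is the Gaussian profile times $\sqrt{\Theta(\alpha)/(2\alpha)}$, where $\alpha=\frac1n\ln\frac1a$. No envelope is taken, and at fixed or subexponentially small volumes the factor tends to the square root of the spectral gap.

For possibly noncompact factors with curvature bounded below, we also find the asymptotically least perimeter at volume $e^{-n\alpha}$ among sets with at most $e^{nR}$ distinct permuted copies. It is given by an entropy-constrained envelope of $\Theta$. Hence, wherever $\Theta$ lies above its convex envelope, isoperimetric minimizers have exponentially many copies. This happens for small $\alpha$ in powers of the round projective plane.
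\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The isoperimetric problem in a power of a space does not change when the coordinates are permuted, but its solutions need not share this symmetry. In this paper we determine how much perimeter the symmetry costs in high dimension. Put differently, we study isoperimetry in the configuration space of many indistinguishable particles. The setup is as follows.

Let $(\M,g)$ be a smooth complete connected Riemannian manifold of dimension $k\ge1$, and let $\nu=e^{-V}\mathrm{vol}$ be a probability measure with $V$ smooth. We equip $\M^n$ with the product metric and the measure $\nu_n=\nu^{\otimes n}$. The following assumption is in force throughout.

\begin{condition}[Curvature Bounded Below]\label{cond}
Either $\M$ has no boundary, or it is compact with smooth convex boundary. Moreover, $\mathrm{Ric}_g+\mathrm{Hess}_gV\ge-\kappa g$ for some $\kappa\ge0$.
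\end{condition}

The curvature bound is automatic when $\M$ is compact. The perimeter of a Borel set $A\subseteq\M^n$ is
\[
\Per(A):=\inf\liminf_{m\to\infty}\int|\nabla f_m|\d\nu_n,
\]
where the infimum is over sequences of Lipschitz functions $f_m:\M^n\to[0,1]$ converging to $1_A$ in $L^1(\nu_n)$. For a smooth set, this is the weighted area of its boundary in the interior of $\M^n$.

The symmetric group $S_n$ acts on $\M^n$ by permuting coordinates. Let $\mathsf N(A)$ be the number of distinct sets $\sigma A$, $\sigma\in S_n$, counted modulo null sets. We call $A$ \emph{symmetric} if $\mathsf N(A)=1$. Define
\[
I_n(a;N):=\inf\{\Per(A):\nu_n(A)=a,\ \mathsf N(A)\le N\}.
\]
Then $I_n(a):=I_n(a;n!)$ is the usual isoperimetric profile, and $\Isym(a):=I_n(a;1)$ is the \emph{symmetric profile}. Both are unchanged under $a\mapsto1-a$. The Gaussian profile is $\IG=\Phi'\circ\Phi^{-1}$, with $\Phi$ the standard normal distribution function. It satisfies $\IG''=-1/\IG$, and $\IG(a)\sim a\sqrt{2\ln(1/a)}$ as $a\to0$.

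For a probability measure $\mu=\rho\nu$, the relative entropy and the Fisher information are
\[
D(\mu):=\int\rho\ln\rho\d\nu,\qquad I(\mu):=4\int|\nabla\sqrt\rho|^2\d\nu,
\]
with $I(\mu)=\infty$ unless $\sqrt\rho\in W^{1,2}(\nu)$. We use the same notation on $\M^n$, relative to $\nu_n$. Let
\[
\Theta(\alpha):=\inf\{I(\mu):\alpha\le D(\mu)<\infty\},\qquad K(\alpha):=\frac{\Theta(\alpha)}{2\alpha},
\]
and let $\breve\Theta$ be the lower convex envelope of $\Theta$. The log-Sobolev constant of $\nu$ is $K_{LS}=\inf_{\alpha>0}K(\alpha)$. The spectral gap of $\nu$, with Neumann conditions if there is a boundary, is denoted by $K_P$. For compact $\M$ it is classical that $0<K_{LS}\le K_P$.

Under nonnegative curvature, Yu \cite{Yu1,Yu2} proved that
\begin{equation}\label{eq:Yu}
\lim_{n\to\infty}\frac{I_n(e^{-n\alpha})}{e^{-n\alpha}\sqrt n}=\sqrt{\breve\Theta(\alpha)}.
\end{equation}
He attains the envelope by dividing the coordinates into two groups and using a different measure on each. This raises the question of whether the asymmetry is necessary, and whether $\Theta$ itself has an isoperimetric meaning.

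\subsection{Main Results}

\subsubsection{Symmetric Sets of Arbitrary Volume}

For compact factors, one formula describes the symmetric profile at every volume.

\begin{thm}[Symmetric Isoperimetry]\label{thm:sym}
Let $\M$ be compact, with empty or smooth convex boundary. Then, as $n\to\infty$, uniformly in $a\in(0,1/2]$,
\begin{equation}\label{eq:main}
\Isym(a)=(1+o(1))\sqrt{K\Big(\frac1n\ln\frac1a\Big)}\;\IG(a).
\end{equation}
The function $K$ is continuous on $(0,\infty)$, and $K(\alpha)\to K_P$ as $\alpha\downarrow0$. In particular,
\begin{align}
\Isym(e^{-n\alpha})&\sim e^{-n\alpha}\sqrt{n\Theta(\alpha)}&&\text{for }\alpha>0,\label{eq:symLD}\\
\Isym(a_n)&\sim\sqrt{K_P}\,\IG(a_n)&&\text{if }a_n\le\tfrac12\text{ and }\ln\tfrac1{a_n}=o(n).\label{eq:symCL}
\end{align}
\end{thm}

Both right-hand sides occur in \cite{Yu1} as upper bounds for $I_n$, the second for fixed volumes, and in general neither is tight. Theorem \ref{thm:sym} identifies the problem for which they are exact. At fixed volume, finding $\lim_nI_n(a)$ is Problem 2 of \cite{Yu1}, and \eqref{eq:symCL} solves its symmetric counterpart. At vanishing but subexponentially small volumes, the constant for unrestricted sets under nonnegative curvature is $K_{LS}$ \cite[Theorem 1.3]{Yu2}. Symmetry raises it to $K_P$.

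\begin{example}[Hypercube]
For the uniform measure on $[0,1]$ we have $K_P=\pi^2$, so $\Isym(a)\to\pi\IG(a)$ for every $a\in(0,1)$. The least area of a bisection of $[0,1]^n$ into two symmetric sets therefore tends to $\sqrt{\pi/2}\approx1.253$. A coordinate bisection has area $1$, and the area of the diagonal section $\{\sum x_i=n/2\}$ tends to $\sqrt{6/\pi}\approx1.382$.
\end{example}

\begin{rem}
Compactness cannot simply be dropped from \eqref{eq:main}. Let $V(x)=\sqrt{1+x^2}+c$ on $\mathbb R$. Translates of $\nu$ have Fisher information at most $4$ and arbitrarily large entropy. Mixing $\nu$ with a small multiple of a distant translate shows that $\Theta\equiv0$.
\end{rem}

\subsubsection{Large Deviations under Partial Symmetry}

We next interpolate between \eqref{eq:symLD} and \eqref{eq:Yu}. Compactness is not needed here.

\begin{defn}
For $\alpha>0$ and $R\ge0$, the \emph{entropy-constrained envelope} is
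\[
\Theta(\alpha,R):=\inf\Big\{\sum_w\lambda_wI(\mu_w):\ \alpha\le\sum_w\lambda_wD(\mu_w)<\infty,\ H(\lambda)\le R\Big\}.
\]
The infimum is over finite probability vectors $\lambda$ and probability measures $\mu_w$ on $\M$, and $H(\lambda)=-\sum_w\lambda_w\ln\lambda_w$.
\end{defn}

Clearly $\Theta(\alpha,0)=\Theta(\alpha)$. Without the constraint on $H(\lambda)$ two atoms suffice, so $\Theta(\alpha,R)=\breve\Theta(\alpha)$ for $R\ge\ln2$.

\begin{thm}[The Price of Symmetry]\label{thm:price}
Assume Condition \ref{cond}. Let $\alpha>0$ and $0\le R<\infty$. Suppose that $\frac1n\ln\frac1{a_n}\to\alpha$, and that $R_n\ge R$ with $R_n\to R$. Then
\[
\lim_{n\to\infty}\frac{I_n(a_n;e^{nR_n})}{a_n\sqrt n}=\sqrt{\Theta(\alpha,R)}.
\]
\end{thm}

\subsubsection{Symmetry Breaking}

Let
\[
R^*(\alpha):=\min\{R\ge0:\Theta(\alpha,R)=\breve\Theta(\alpha)\}\in[0,\ln2].
\]
The minimum exists by Lemma \ref{lem:cont} below. Hence $R^*(\alpha)>0$ if and only if $\Theta(\alpha)>\breve\Theta(\alpha)$.

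\begin{cor}[Symmetry Breaking]\label{cor}
Assume Condition \ref{cond}.
\begin{enumerate}
\item Let $\alpha>0$. Suppose that $\nu_n(A_n)=e^{-n\alpha}$ and
\[
\limsup_{n\to\infty}\frac{\Per(A_n)}{e^{-n\alpha}\sqrt n}\le\sqrt{\breve\Theta(\alpha)},
\]
as is the case for isoperimetric minimizers. Then $\mathsf N(A_n)\ge e^{n(R^*(\alpha)-o(1))}$. Some sequence satisfying these hypotheses has $\mathsf N(A_n)\le e^{nR^*(\alpha)}$.
\item Suppose that $\M$ is compact and $K_{LS}<K_P$. Then there is $c>0$ such that $R^*>0$ on $(0,c]$ and, for all large $n$,
\[
\Isym(a)\ge(1+c)I_n(a)\qquad\text{whenever }e^{-cn}\le a\le c.
\]
The hypothesis $K_{LS}<K_P$ holds if some eigenfunction $\varphi$ with eigenvalue $K_P$ has $\int\varphi^3\d\nu\ne0$.
\end{enumerate}
\end{cor}

\begin{example}[Projective Plane]
On the round $\mathbb{RP}^2$ with the uniform measure, a first eigenfunction is $\varphi=z^2-\frac13$, where $z$ is a coordinate on the unit sphere. Since $z$ is uniform on $[-1,1]$, we get $\int\varphi^3\d\nu=\frac{16}{945}$. So for small $\alpha>0$, an isoperimetric region of volume $e^{-n\alpha}$ in $(\mathbb{RP}^2)^n$ has exponentially many permuted copies.
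\end{example}

\begin{example}[Tilted Hypercube]
Let $\M=[0,1]$, and let $V$ be monotone and nonconstant. The first eigenfunction is strictly monotone, and integration by parts gives
\[
K_P^2\int\varphi^3\d\nu=2K_P\int\varphi\varphi'^2\d\nu=\frac43\int V'\varphi'^3\d\nu\ne0.
\]
Thus Statement 2 applies to the cube under an arbitrarily weak tilt.
\end{example}

Where $\Theta=\breve\Theta$, our results do not decide whether exact minimizers are symmetric.

\begin{problem}
Let $\M$ be compact and $\Theta$ strictly convex. Is $\Isym(e^{-n\alpha})=I_n(e^{-n\alpha})$ for each $\alpha>0$ and all large $n$?
\end{problem}

\subsection{Related Works}
\begin{itemize}\item\textbf{Isoperimetry in Product Spaces}\end{itemize}
Dimension-free comparison with the Gaussian profile goes back to Bobkov \cite{Bob}, Bakry and Ledoux \cite{BL}, and Barthe and Maurey \cite{BM}. The works closest to ours are those of Yu. He established \eqref{eq:Yu} in \cite{Yu1}. In \cite{Yu2} he removed an auxiliary hypothesis and treated moderate deviations. In \cite{Yu3} he found $\lim_nI_n(a)$ for the cube when $a$ is near $1/2$. These results concern unrestricted sets. The sets in our Section \ref{sec:upper} are the coordinate half-spaces of \cite{Yu1}. The main new content here is the matching lower bounds under symmetry constraints.

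\begin{itemize}\item\textbf{Isoperimetry under Symmetry Constraints}\end{itemize}
Braverman and Minzer \cite{BrM} showed that permutation symmetry greatly increases the least surface area of a body tiling $\mathbb R^n$ by integer translations. For reflection symmetries in Gauss space, see \cite{BCJ,Mil} and the references there. The fixed-volume case of \eqref{eq:symCL} is a Riemannian analogue of the Majority is Stablest theorem of Mossel, O'Donnell and Oleszkiewicz \cite{MOO}. Our proof of that case uses Bobkov's induction with a one-step inequality that is sharp only for small increments. De, Mossel and Neeman \cite{DMN} used this idea for noise stability. A convex minorant also governs replica symmetry breaking for dense random graphs, as shown by Lubetzky and Zhao \cite{LZ}.

\begin{itemize}\item\textbf{Log-Sobolev Inequalities and Exchangeability}\end{itemize}
Hauray and Mischler \cite{HM} showed that, under moment assumptions, a Fisher information bound upgrades weak chaos of exchangeable laws to entropic chaos. Section \ref{sec:lower} proves a statement in this spirit for several blocks, with no moment assumptions. The expansion of the log-Sobolev functional near constants, which underlies Lemma \ref{lem:zero} and the third-moment criterion, is classical; see Rothaus \cite{Rot}.

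\subsection{Proof Idea and Paper Organization}

The envelope in \eqref{eq:Yu} comes from the chain rule. The conditional law of one coordinate given the earlier ones is random, and averaging over it convexifies $\Theta$. Our aim is to remove this randomness.

In Section \ref{sec:dens} we replace a set by a probability density with the same symmetries and comparable support. Unlike a lower bound on entropy, a bound on the support is inherited by every piece of a partition of unity. We may therefore assume that the empirical measure is almost deterministic. Symmetry then makes the conditional laws almost deterministic as well. For partial symmetry, Section \ref{sec:group} shows that a set with at most exponentially many copies is symmetric, up to parity, within boundedly many blocks covering almost all coordinates. Section \ref{sec:lower} carries out the argument block by block.

Section \ref{sec:upper} proves the upper bounds. Section \ref{sec:all} treats the remaining volumes and proves Theorem \ref{thm:sym}. The appendices contain the proofs of a continuity lemma and of Corollary \ref{cor}.

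\section{From Sets to Densities}\label{sec:dens}

We use three standard facts. Total variation distance is denoted by $\|\cdot\|$ and takes values in $[0,1]$.

First, $D$ and $I$ are convex and lower semicontinuous in total variation. If $S$ takes finitely many values with probabilities $p_s$, and $X$ has law $\mu_s$ given $S=s$, then
\begin{equation}\label{eq:mix}
\sum_sp_sD(\mu_s)=D\Big(\sum_sp_s\mu_s\Big)+H(S)-H(S|X).
\end{equation}

Second, let $(X_1,\dots,X_n)\sim\pi=\rho\nu_n$, and let $\pi_j$ be the conditional law of $X_j$ given $X_1,\dots,X_{j-1}$. The chain rule and the convexity of $I$ give
\begin{equation}\label{eq:chain}
D(\pi)=\sum_j\E D(\pi_j),\qquad\E I(\pi_j)\le4\int|\nabla_j\sqrt\rho|^2\d\nu_n.
\end{equation}
In particular, $\sum_j\E I(\pi_j)\le I(\pi)$.

Third, let $\chi_q$ be finitely many Lipschitz functions with $\sum_q\chi_q^2=1$. Put $m_q=\int\chi_q^2\d\pi$ and $\pi^q=\chi_q^2\pi/m_q$. The IMS localization formula, obtained by expanding the squares, reads
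\begin{equation}\label{eq:IMS}
\sum_qm_qI(\pi^q)=I(\pi)+4\int\sum_q|\nabla\chi_q|^2\d\pi.
\end{equation}

For a subgroup $G\le S_n$, let $\mathcal C_G(a,r)$ be the set of $G$-invariant probability measures $\pi=\rho\nu_n$ such that
\[
\nu_n(\rho>0)\le e^ra\qquad\text{and}\qquad\rho\le e^r/a.
\]
Every such measure satisfies $|D(\pi)-\ln\frac1a|\le r$.

The following proposition combines Ledoux's semigroup method \cite{Led} with the usual derivation of heat decay from a Faber--Krahn inequality \cite{Gri}. It plays the role of \cite[Lemma 2.1]{Yu2}, but it also controls the support and applies to sets that are not minimizers.

\begin{prop}[From Sets to Densities]\label{prop:dens}
For each $\epsilon\in(0,1/2)$ there is $r=r(\epsilon)$ such that, for every $n$, every $G\le S_n$ and every $G$-invariant set $A$ of measure $a\in(0,1)$,
\[
\Big(\frac{\Per(A)}a\Big)^2\ge(1-\epsilon)^7\inf_{\pi\in\mathcal C_G(a,r)}I(\pi)-2\kappa r.
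\]
\end{prop}

\begin{proof}
Let $P_t$ be the heat semigroup of $\nu_n$, and put $f_t=P_t1_A$, which is $G$-invariant. The local inequality of Bakry and Ledoux \cite{BL} gives, for Lipschitz $f$ with values in $[0,1]$,
\[
\IG(P_tf)\le P_t\sqrt{\IG(f)^2+2te^{2\kappa t}|\nabla f|^2}.
\]
Its version for $\mathrm{RCD}(-\kappa,\infty)$ spaces \cite{AM} covers the case with boundary. Integrating and letting $f\to1_A$, we obtain
\begin{equation}\label{eq:BL}
\int\IG(f_t)\d\nu_n\le\sqrt{2te^{2\kappa t}}\,\Per(A).
\end{equation}

Choose $r$ so large that $e^{-\epsilon^2r}\le\epsilon^3$ and that $\IG(v)\ge(1-\epsilon)v\sqrt{2r}$ for $v\le e^{-(1-\epsilon)r}$. We may assume that the infimum in the statement is positive. Let $\ell>0$ be a number below it, and put
\[
p=1+\epsilon,\qquad Z(t)=\int f_t^p\d\nu_n,\qquad b=\epsilon^{-2}e^{-\epsilon r}a.
\]
Let $u=f_t^{p/2}$ and $\theta=e^{-pr/2}$. Since $\int f_t\d\nu_n=a$,
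\[
\nu_n(u>\theta)\le e^ra,\qquad\|u\wedge\theta\|_2^2\le e^{-\epsilon r}a=\epsilon^2b.
\]
As long as $Z(t)\ge b$, it follows that $\|(u-\theta)_+\|_2^2\ge(1-\epsilon)^2Z(t)\ge e^{-r}a$. Since $u\le1$, the normalized square of $(u-\theta)_+$ is then the density of a measure in $\mathcal C_G(a,r)$. For such $t>0$,
\[
Z'(t)=-\frac{4\epsilon}p\int|\nabla u|^2\d\nu_n\le-\epsilon(1-\epsilon)^3\ell Z(t).
\]
The function $Z$ is continuous and nonincreasing, with $Z(0)=a$. Hence $Z(t)\le b$ at $t=r/((1-\epsilon)^3\ell)$. At this time,
\[
\int_{\{f_t>e^{-(1-\epsilon)r}\}}f_t\d\nu_n\le e^{\epsilon(1-\epsilon)r}b\le\epsilon a,
\]
so $\int\IG(f_t)\d\nu_n\ge(1-\epsilon)^2a\sqrt{2r}$. By \eqref{eq:BL},
\[
\Big(\frac{\Per(A)}a\Big)^2\ge(1-\epsilon)^4\frac rt(1-2\kappa t)\ge(1-\epsilon)^7\ell-2\kappa r.\qedhere
\]
\end{proof}

\section{From Few Copies to Blocks}\label{sec:group}

The stabilizer of $A$ has index $\mathsf N(A)$ in $S_n$. We need the structure of subgroups of at most exponential index. It follows from a classical argument of Bochert \cite[Theorem 3.3B]{DM}, which we recall in the proof. We write $\Alt(B)$ for the group of even permutations of $B$.

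\begin{lem}\label{lem:group}
Let $G\le S_n$ have index at most $e^{n(R+o(1))}$, and fix $\eta\in(0,1)$. Put $\beta=e^{-(3R+2)/\eta}$. For large $n$, there is a partition $B_0,B_1,\dots,B_m$ of $\{1,\dots,n\}$ such that
\begin{enumerate}
\item $|B_0|\le\eta n$, and $|B_w|\ge\beta n$ for $w\ge1$;
\item $\Alt(B_1)\times\dots\times\Alt(B_m)\le G$;
\item the weights $\lambda_w=|B_w|/n$, $0\le w\le m$, satisfy $H(\lambda)\le R+o(1)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $G_0$ be the normal subgroup of $G$ generated by the $3$-cycles in $G$. Let $C_1,\dots,C_N$ be its orbits, including fixed points. A transitive group generated by $3$-cycles is alternating, so $G_0=\prod_i\Alt(C_i)$. The group $G$ permutes the $C_i$.

Choose a set $T$ with one point from each $C_i$, and let $G_T$ consist of the elements of $G$ supported in $T$. Then $G_T$ contains no $3$-cycle. Let $S\subseteq T$ be a smallest set whose pointwise stabilizer in $G_T$ is trivial. We claim that $|S|\le N/2$. Otherwise $|T\setminus S|<|S|$, so some $\sigma\ne1$ in $G_T$ is supported in $S$. Pick a point $i$ moved by $\sigma$. Some $\tau\ne1$ in $G_T$ fixes $S\setminus\{i\}$ pointwise, and it must move $i$. The supports of $\sigma$ and $\tau$ meet only in $i$, so their commutator is a $3$-cycle, a contradiction.

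Thus $|G_T|\le N!/\lceil N/2\rceil!$, and
\[
\lceil N/2\rceil!\le[\mathrm{Sym}(T):G_T]\le[S_n:G].
\]
This gives $N=o(n)$ and $N!\le2^N(\lceil N/2\rceil!)^2\le e^{n(2R+o(1))}$. Since $|G|\le N!\prod_i|C_i|!$, we get $n!/\prod_i|C_i|!\le e^{n(3R+o(1))}$. Using $n!\ge(n/e)^n$ and $c!\le c^c$, we conclude that for large $n$,
\[
\sum_i\frac{|C_i|}n\ln\frac n{|C_i|}\le3R+2.
\]

Let $B_1,\dots,B_m$ be the orbits of size at least $\beta n$, and let $B_0$ be the union of the others. The last inequality gives (1), and (2) is clear. Finally, $G$ preserves $B_0$ and permutes the other blocks, so $|G|\le m!\prod_{w=0}^m|B_w|!$. As $m\le1/\beta$, Stirling's formula gives (3).
\end{proof}

\section{From Blocks to Log-Sobolev}\label{sec:lower}

We now prove the lower bound in Theorem \ref{thm:price}. The set
\[
\mathcal K_L:=\{\mu:D(\mu)\le L,\ I(\mu)\le L\}
\]
of probability measures on $\M$ is compact in total variation. Indeed, Rellich's theorem on compact subsets gives almost everywhere convergent subsequences of densities, and the entropy bound gives uniform integrability. We also need the next lemma, which is proved in Appendix A.

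\begin{lem}[Continuity]\label{lem:cont}
For $\alpha>0$ and $R\ge0$,
\[
\lim_{\epsilon\downarrow0}\Theta(\alpha-\epsilon,R+\epsilon)=\Theta(\alpha,R)=\lim_{\epsilon\downarrow0}\Theta(\alpha+\epsilon,R).
\]
\end{lem}

\begin{prop}\label{prop:blocks}
Let $\frac1n\ln\frac1{a_n}\to\alpha\in(0,\infty)$, let $G_n\le S_n$ have index at most $e^{n(R+o(1))}$, and fix $r>0$. Then
\[
\liminf_{n\to\infty}\frac1n\inf_{\pi\in\mathcal C_{G_n}(a_n,r)}I(\pi)\ge\Theta(\alpha,R).
\]
\end{prop}

\begin{proof}
Suppose that along a subsequence there are measures $\pi\in\mathcal C_{G_n}(a_n,r)$ with $I(\pi)\le nJ$, where $J<\infty$. We must show that $J\ge\Theta(\alpha,R)$. Fix a small $\eta>0$, and take the blocks $B_w$ and weights $\lambda_w$ of Lemma \ref{lem:group}. Passing to a further subsequence, we may assume that $m$ is constant.

Put $L=(\alpha+J+1)/\eta$. By compactness, there are $\delta>0$ and Lipschitz functions $\phi_1,\dots,\phi_l:\M\to[-1,1]$ such that, for $\mu,\mu'\in\mathcal K_L$,
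\begin{equation}\label{eq:test}
\max_i\Big|\int\phi_i\d\mu-\int\phi_i\d\mu'\Big|\le\delta\quad\Longrightarrow\quad\|\mu-\mu'\|\le\eta.
\end{equation}

\emph{Step 1: Fixing the empirical measures.} For a set $F$ of coordinates, write $\phi_i[F]=|F|^{-1}\sum_{j\in F}\phi_i(x_j)$. Take finitely many smooth functions on $[-1,1]^{ml}$ whose squares sum to $1$ and whose supports have diameter at most $\delta/4$. Compose them with the map $(\phi_i[B_w])_{i\le l,\,1\le w\le m}$ and apply \eqref{eq:IMS}. The error term is $O(1)$, and the pieces with $m_q<1/n$ have total mass $O(1/n)$. So some piece has $m_q\ge1/n$ and $I(\pi^q)\le nJ+O(1)$.

Replace $\pi$ by this piece. It is invariant under $\prod_{w\ge1}\Alt(B_w)$. Its density is at most $ne^r/a_n$ and vanishes outside a set of measure at most $e^ra_n$. Hence $D(\pi)=n(\alpha+o(1))$. Moreover, there are constants $c_{w,i}$ such that
\begin{equation}\label{eq:pinned}
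|\phi_i[B_w]-c_{w,i}|\le\delta/4\qquad\pi\text{-a.s., for all }i\text{ and all }w\ge1.
\end{equation}

\emph{Step 2: The conditional laws are almost deterministic.} Let $T$ be uniform on $\{1,\dots,n\}$ and independent of $(X_1,\dots,X_n)\sim\pi$. Let $W$ be the index of the block containing $T$, so that $W\sim\lambda$. By \eqref{eq:chain}, the random measure $\pi_T$ satisfies
\begin{equation}\label{eq:means}
\E D(\pi_T)=\alpha+o(1),\qquad\E I(\pi_T)\le J+o(1).
\end{equation}

Let $j\in B_w$ with $w\ge1$, and put $F_j=\{j'\in B_w:j'\ge j\}$. If $|F_j|\ge3$, then $\Alt(F_j)$ is transitive on $F_j$ and fixes $1,\dots,j-1$. Therefore
\[
\int\phi_i\d\pi_j=\E\big[\phi_i[F_j]\bigm|X_1,\dots,X_{j-1}\big].
\]
The group $\Alt(B_w)$ is doubly transitive, so the variance bound for sampling without replacement gives $\E(\phi_i[F_j]-\phi_i[B_w])^2\le1/|F_j|$. Also, for each fixed $C$, at most $Cm$ indices $j$ have $|F_j|\le C$. Together with \eqref{eq:pinned}, \eqref{eq:means} and Markov's inequality, this shows that the event
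\[
W\ne0,\qquad\pi_T\in\mathcal K_L,\qquad\max_i\Big|\int\phi_i\d\pi_T-c_{W,i}\Big|\le\delta/2
\]
has probability at least $1-2\eta-o(1)$. For each $w$, let $\sigma_w$ be one value of $\pi_T$ on this event with $W=w$, or $\nu$ if there is none. By \eqref{eq:test}, for large $n$,
\[
\E\|\pi_T-\sigma_W\|\le4\eta.
\]

\emph{Step 3: Averaging within each block.} On a noncompact space, closeness in total variation does not control the entropy lost by averaging. We therefore first reduce to boundedly many measures. Given $W=w$, consider the integrable random vector $(D(\pi_T),I(\pi_T),\|\pi_T-\sigma_w\|)$. By Carath\'eodory's theorem, its mean is a convex combination of four of its values. Let $\mu_{w,s}$, $1\le s\le4$, be the corresponding measures, let $p_{s|w}$ be the weights, and put $\mu_w=\sum_sp_{s|w}\mu_{w,s}$. By convexity,
\[
\sum_w\lambda_wI(\mu_w)\le J+o(1).
\]

Let $(W,S,X)$ have law $\lambda_wp_{s|w}\mu_{w,s}(\mathrm dx)$. By Bayes' rule and the triangle inequality,
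\[
\E\|P_{S|W,X}-P_{S|W}\|=\E\|\mu_{W,S}-\mu_W\|\le8\eta.
\]
Entropy is uniformly continuous on laws with four atoms. So $H(S|W)-H(S|W,X)\le\omega(\eta)$ for a universal function $\omega$ with $\omega(0+)=0$. By \eqref{eq:mix} and \eqref{eq:means},
\[
\sum_w\lambda_wD(\mu_w)\ge\alpha-\omega(\eta)-o(1).
\]
Since $H(\lambda)\le R+o(1)$, we obtain $J\ge\Theta(\alpha-\omega(\eta)-\eta,R+\eta)$. Let $\eta\downarrow0$ and apply Lemma \ref{lem:cont}.
\end{proof}

Now let $\nu_n(A_n)=a_n$ and $\mathsf N(A_n)\le e^{nR_n}$. Apply Propositions \ref{prop:dens} and \ref{prop:blocks} to the stabilizer of $A_n$, and let $\epsilon\downarrow0$. This proves the lower bound in Theorem \ref{thm:price}.

\section{The Other Direction: Coordinate Half-Spaces}\label{sec:upper}

We have no concavity of the profiles at our disposal, so we construct sets of exactly the prescribed volume. This requires a perimeter bound at every level.

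Call $u:\M\to\mathbb R$ \emph{admissible} if it is bounded and Lipschitz, $\sup_s\Per(\{u>s\})<\infty$, and its law under $\nu$ has no atom except possibly at $\min u$. By the Morse lemma, the level sets of a Morse function are null and have uniformly bounded area in each compact set. If $\M$ has a boundary, we use restrictions of Morse functions on a closed manifold containing $\M$. Below, $\dv$ denotes the weighted divergence.

\begin{lem}\label{lem:level}
Let the pairs $(u_i,\xi_i)$, $i\le n$, be taken from a fixed finite list, where $u_i$ is admissible and $\xi_i$ is a smooth compactly supported vector field tangent to $\partial\M$. Put $U=\sum_iu_i(x_i)$ and $Y=(\xi_1(x_1),\dots,\xi_n(x_n))$. Given $0<2\epsilon<J$, let $\mathcal G_\epsilon$ be the set on which $\frac1n|\nabla U|^2$ and $\frac1n\langle Y,\nabla U\rangle$ are both within $\epsilon$ of $J$. Then there is $C$ such that, for all large $n$ and all $t$,
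\[
\Per(\{U>t\})\le\frac{\sqrt{J+2\epsilon}}{(J-2\epsilon)\sqrt n}\int_{\{U>t\}}(-\dv Y)\d\nu_n+Cn\,\nu_n\big(\{U>t-C\}\setminus\mathcal G_\epsilon\big).
\]
\end{lem}

\begin{proof}
Let $\gamma$ be the factor in front of the integral, and let $f=\min\{1,(U-t)_+/\delta\}$. On $\mathcal G_{2\epsilon}$ we have $|\nabla f|\le\gamma\langle Y,\nabla f\rangle$, and everywhere $\gamma|Y|\le C$. Hence
\[
\int|\nabla f|\d\nu_n\le-\gamma\int f\dv Y\d\nu_n+C\sum_i\int_{\mathcal G_{2\epsilon}^c}|\nabla_if|\d\nu_n.
\]
Fix all coordinates except the $i$th. By the coarea formula and admissibility, the integral of $|\nabla_if|$ over this fiber is at most $C$, uniformly in $\delta$. The fiber contributes only if it meets $\{U>t\}\setminus\mathcal G_{2\epsilon}$. For large $n$, the whole fiber then lies in $\{U>t-C\}\setminus\mathcal G_\epsilon$. Let $\delta\downarrow0$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:price}]
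Let $J'>\Theta(\alpha,R)$. By Lemma \ref{lem:cont}, there are $\lambda$ and $\mu_w=g_w^2\nu$ with
\[
H(\lambda)\le R,\qquad\sum\lambda_wD(\mu_w)>\alpha,\qquad\sum\lambda_wI(\mu_w)<J'.
\]
Approximate $g_w\ge0$ in $W^{1,2}$ by a smooth compactly supported function. Take a Morse function $\hat g_w$ at uniform $C^1$ distance less than $\theta$ from the latter, and replace $g_w$ by the normalization of $\max\{\hat g_w,\theta\}$. Since $D$ is lower semicontinuous, both strict inequalities survive if the approximation is close and $\theta$ is small. Then mix each $\mu_w$ with $\nu$, in a common proportion, until $\sum\lambda_wD(\mu_w)=\alpha$. Now $\mu_w=e^{u_w}\nu$ with $u_w$ admissible, and $0<J:=\sum\lambda_wI(\mu_w)<J'$.

Assign $\lfloor n\lambda_w\rfloor$ coordinates to each $w$, and give the remaining ones to an index of largest weight. This rounding does not increase the entropy of the weights. Let $U=\sum_iu_{w(i)}(x_i)$, where $w(i)$ is the index assigned to $i$. A multinomial coefficient bounds the number of copies, so $\mathsf N(\{U>t\})\le e^{nR}$ for every $t$.

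The function $\psi(\theta)=\sum\lambda_w\ln\int e^{\theta u_w}\d\nu$ is strictly convex, with $\psi(1)=0$ and $\psi'(1)=\alpha$. By Cram\'er's lower bound, tilting with $\theta$ slightly below $1$,
\[
\liminf_{n\to\infty}\frac1n\ln\nu_n(U>n\alpha')>-\alpha\qquad\text{for all }0<\alpha'<\alpha.
\]
The law of $U$ has no atom except possibly at $\min U\le0$. So for large $n$ there is $t_n\ge n(\alpha-o(1))$ with $\nu_n(U>t_n)=a_n$.

Fix a small $\epsilon>0$. Choose smooth vector fields $\xi_w$, compactly supported in the interior of $\M$, such that
\[
\sum\lambda_w\int\langle\xi_w,\nabla u_w\rangle\d\mu_w=-\sum\lambda_w\int\dv\xi_w\d\mu_w
\]
is within $\epsilon/2$ of $J$. Let $E$ be the event that one of $\frac1n|\nabla U|^2$, $\frac1n\langle Y,\nabla U\rangle$ and $-\frac1n\dv Y$ differs from $J$ by more than $\epsilon$. By Hoeffding's inequality, for some $c>0$ and large $n$, it has probability at most $e^{-cn}$ under the product measure $e^U\nu_n$. Therefore
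\[
\nu_n(E\cap\{U>t_n-C\})\le e^{C-t_n-cn}\le a_ne^{-cn/2}
\]
for large $n$. As $|\dv Y|\le Cn$, Lemma \ref{lem:level} yields
\[
\limsup_{n\to\infty}\frac{\Per(\{U>t_n\})}{a_n\sqrt n}\le\frac{\sqrt{J+2\epsilon}}{J-2\epsilon}(J+\epsilon).
\]
Let $\epsilon\downarrow0$, and then $J'\downarrow\Theta(\alpha,R)$.
\end{proof}

The same lemma handles larger volumes.

\begin{prop}\label{prop:upperCL}
Let $\M$ be compact. If $a_n\le1/2$ and $\ln\frac1{a_n}=o(n)$, then $\Isym(a_n)\le(\sqrt{K_P}+o(1))\IG(a_n)$.
\end{prop}

\begin{proof}
Let $\varphi$ be an eigenfunction for $K_P$ with mean $0$ and variance $1$, and put $\Sigma=n^{-1/2}\sum_i\varphi(x_i)$. We claim that every set $A$ of measure $a_n$ satisfies
\begin{equation}\label{eq:bary}
\int_A\Sigma\d\nu_n\le(1+o(1))\IG(a_n).
\end{equation}
We may assume that $a_n\to a$. If $a>0$, take $t=-\Phi^{-1}(a)$. The left side is at most $\int(\Sigma-t)_+\d\nu_n+ta_n$, which tends to $\IG(a)$ by the central limit theorem. If $a=0$, put $s=\ln\frac1{a_n}$. Since $s=o(n)$, Jensen's inequality gives
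\[
\frac{\sqrt{2s}}{a_n}\int_A\Sigma\d\nu_n\le s+n\ln\int e^{\sqrt{2s/n}\,\varphi}\d\nu=(2+o(1))s.
\]
This proves \eqref{eq:bary}.

Apply Lemma \ref{lem:level} with $J=K_P$, $\xi_i=\nabla\varphi$, and all $u_i$ equal to one Morse function sufficiently close to $\varphi$ in $C^1$. Choose $t$ with $\nu_n(U>t)=a_n$. We have $-\dv Y=K_P\sqrt n\,\Sigma$, and Hoeffding's inequality gives $\nu_n(\mathcal G_\epsilon^c)\le e^{-cn}$ for large $n$. Use \eqref{eq:bary}, and let $n\to\infty$ and then $\epsilon\downarrow0$.
\end{proof}

\section{Putting Everything Together: All Volumes}\label{sec:all}

We now prove Theorem \ref{thm:sym}, so $\M$ is compact in this section. The function $K$ is continuous by Lemma \ref{lem:cont}, and $K\ge K_{LS}>0$.

\begin{lem}\label{lem:zero}
$K(\alpha)\to K_P$ as $\alpha\downarrow0$.
\end{lem}

\begin{proof}
Write $\Ent(f)=\int f\ln f\d\nu-\int f\d\nu\,\ln\int f\d\nu$. If $\mu$ has density proportional to $(1+v)^2$, with $1+v\ge0$, then $I(\mu)/D(\mu)=4\|\nabla v\|_2^2/\Ent((1+v)^2)$. For a normalized first eigenfunction $\varphi$,
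\begin{equation}\label{eq:third}
\Ent((1+t\varphi)^2)=2t^2+\frac23t^3\int\varphi^3\d\nu+O(t^4).
\end{equation}
This gives $\limsup_{\alpha\downarrow0}K(\alpha)\le K_P$.

Conversely, suppose that $D(\mu)\ge\alpha$ and $I(\mu)\le2K_P\alpha$, with $\alpha\to0$. Represent $\mu$ as above with $\int v\d\nu=0$. The Poincar\'e inequality shows that $\|\nabla v\|_2\to0$. Choose $q\in(2,3]$ with $W^{1,2}\subseteq L^q$. From $(1+v)^2\ln(1+v)^2\le2v+3v^2+C|v|^q$ we get
\[
\Ent((1+v)^2)\le2\|v\|_2^2+C\|v\|_q^q\le(2/K_P+o(1))\|\nabla v\|_2^2.
\]
Hence $I(\mu)\ge(2K_P-o(1))\alpha$.
\end{proof}

To prove \eqref{eq:main} uniformly, it suffices to prove it along subsequences on which $a_n$ converges and $\alpha_n:=\frac1n\ln\frac1{a_n}$ converges in $[0,\infty]$. A limit of $\alpha_n$ in $(0,\infty)$ is covered by Theorem \ref{thm:price} with $R_n=R=0$. If $\alpha_n\to0$, the upper bound is Proposition \ref{prop:upperCL}, and the next two subsections supply the lower bound. The last subsection treats $\alpha_n\to\infty$.

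\subsection{Central Limit Regime}

Suppose that $a_n\to a>0$. We first show that nearly constant functions satisfy Bobkov's inequality with any constant below $K_P$.

\begin{lem}\label{lem:Bob}
Let $0<K'<K_P$ and $\eta\in(0,1/2)$. There is $\delta>0$ such that every Lipschitz function $u:\M\to[\eta,1-\eta]$ with $\Var_\nu(u)\le\delta$ satisfies
\begin{equation}\label{eq:Bob}
\IG\Big(\int u\d\nu\Big)\le\int\sqrt{\IG(u)^2+|\nabla u|^2/K'}\d\nu.
\end{equation}
With some $K_0>0$ in place of $K'$, this holds without the restriction on the variance.
\end{lem}

\begin{proof}
Suppose that \eqref{eq:Bob} fails for $u_m=b_m+\sigma_mv_m$, where $v_m$ has mean $0$ and variance $1$, $\sigma_m\downarrow0$ and $b_m\to b$. Then
\begin{multline}\label{eq:fail}
\frac1{\sigma_m^2}\int\Big(\sqrt{\IG(u_m)^2+\sigma_m^2|\nabla v_m|^2/K'}-\IG(u_m)\Big)\d\nu\\
<\frac1{\sigma_m^2}\Big(\IG(b_m)-\int\IG(u_m)\d\nu\Big).
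\end{multline}
The right side is bounded by Taylor's formula. Hence
\[
\int\min\{|\nabla v_m|^2,|\nabla v_m|/\sigma_m\}\d\nu\le C.
\]
Since $|v_m|\le1/\sigma_m$, the product $|v_m||\nabla v_m|$ is at most $v_m^2$ plus this integrand. So both $v_m$ and $v_m^2$ are bounded in $W^{1,1}$. By Rellich's theorem, both converge in $L^1$ and almost everywhere along a subsequence. Thus $v_m\to v$ in $L^2$, where $v$ has mean $0$ and variance $1$. As $\IG''=-1/\IG$, the right side of \eqref{eq:fail} tends to $1/(2\IG(b))$.

For the left side we use $\sqrt{c^2+|z|^2}\ge c\sqrt{1-|y|^2}+\langle z,y\rangle$ with $y=\sigma_m\xi$, where $\xi$ is a smooth vector field supported in the interior. In the limit,
\[
-\frac{\IG(b)}2\int|\xi|^2\d\nu-\frac1{\sqrt{K'}}\int v\dv\xi\d\nu\le\frac1{2\IG(b)}.
\]
Taking the supremum over $\xi$ gives $v\in W^{1,2}$ and $\int|\nabla v|^2\d\nu\le K'<K_P$. This contradicts the definition of $K_P$.

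If $\Var_\nu(u)>\delta$, the $L^1$ Poincar\'e inequality gives $\int|\nabla u|\d\nu\ge c\delta$. Since $\IG\le1$, we may take $K_0=\min\{K',c^2\delta^2\}$.
\end{proof}

Let $f:\M^n\to[\eta,1-\eta]$ be symmetric and Lipschitz, and let $f_j$ be its integral over $x_{j+1},\dots,x_n$. Fix $x_1,\dots,x_{j-1}$. The centered conditional expectations of $f$ given each single remaining variable are orthogonal, and by symmetry they have equal variances. So the variance of $f_j$ in $x_j$ is at most $1/(n-j+1)$. Thus \eqref{eq:Bob} holds in the variable $x_j$ with constant $K_j=K'$ if $n-j+1\ge1/\delta$, and with $K_j=K_0$ otherwise.

Following Bobkov \cite{Bob}, put
\[
\beta_j=\int\Big(\IG(f_j)^2+\sum_{i\le j}|\nabla_if_j|^2/K_i\Big)^{1/2}\d\nu_n.
\]
Apply \eqref{eq:Bob} in $x_j$, the bound $|\nabla_if_{j-1}|\le\int|\nabla_if_j|\d\nu(x_j)$ for $i<j$, and Minkowski's inequality. This gives $\beta_{j-1}\le\beta_j$. Since $f$ is symmetric, $\beta_n$ does not change when the $K_i$ are permuted. Averaging over permutations and using the concavity of the square root, we get
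\[
\IG\Big(\int f\d\nu_n\Big)=\beta_0\le\int\IG(f)\d\nu_n+\Big(\frac1{K'}+\frac1{n\delta K_0}\Big)^{1/2}\int|\nabla f|\d\nu_n.
\]

For a symmetric set $A$ of measure $a_n$, the functions $f_m$ in the definition of $\Per(A)$ can be taken symmetric, by averaging. Substituting $f=\eta+(1-2\eta)f_m$ gives
\[
\IG(\eta+(1-2\eta)a_n)\le\IG(\eta)+\Big(\frac1{K'}+\frac1{n\delta K_0}\Big)^{1/2}\Per(A).
\]
Let $n\to\infty$, then $\eta\downarrow0$ and $K'\uparrow K_P$. We obtain $\liminf\Isym(a_n)\ge\sqrt{K_P}\,\IG(a)$.

\subsection{Moderate Deviations Regime}

Suppose that $s=\ln\frac1{a_n}\to\infty$ and $s=o(n)$. Fix $\epsilon$, take $r$ from Proposition \ref{prop:dens}, and let $\pi'\in\mathcal C_{S_n}(a_n,r)$. Put $\pi=(1-\epsilon)\pi'+\epsilon\nu_n$. Its density lies between $\epsilon$ and $e^{r+s}$. By convexity and \eqref{eq:mix},
\[
I(\pi)\le I(\pi'),\qquad D(\pi)\ge(1-\epsilon)(s-r)-\ln2.
\]

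Given $X_1,\dots,X_{j-1}$, the law of $(X_j,\dots,X_n)$ under $\pi$ has density at most $e^{r+s}/\epsilon$, and all its marginals equal $\pi_j$. Relative entropy with respect to a product measure is superadditive, so
\[
(n-j+1)D(\pi_j)\le r+s+\ln(1/\epsilon)\qquad\text{a.s.}
\]
Thus $D(\pi_j)\to0$ uniformly for $j\le(1-\epsilon)n$, and Lemma \ref{lem:zero} gives $I(\pi_j)\ge(2K_P-o(1))D(\pi_j)$ for these $j$. For the other $j$ we use $I(\pi_j)\ge2K_{LS}D(\pi_j)$. By symmetry and \eqref{eq:chain}, $\E I(\pi_j)\le I(\pi)/n$ for every $j$. Summing over $j$,
\[
(1-\epsilon)(s-r)-\ln2\le\Big(\frac1{2K_P}+\frac\epsilon{2K_{LS}}+o(1)\Big)I(\pi').
\]
Insert this in Proposition \ref{prop:dens}, and let $n\to\infty$ and then $\epsilon\downarrow0$. We obtain
\[
\Isym(a_n)\ge(1-o(1))a_n\sqrt{2K_Ps}=(\sqrt{K_P}-o(1))\IG(a_n).
\]

\subsection{Superexponentially Small Volumes}

Suppose that $\alpha_n\to\infty$. Put $\tilde V=V+(\ln2)1_{\partial\M}$, $V^*=\max\tilde V$, and
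\[
\Theta_\infty(\alpha):=2\pi ek\,e^{2(\alpha-V^*)/k}.
\]
We show that $\Theta(\alpha_n)\sim\Theta_\infty(\alpha_n)$ and $\Isym(a_n)\sim a_n\sqrt{n\Theta_\infty(\alpha_n)}$.

Fix $\epsilon\in(0,1/2)$. Each $x\in\M$ is the origin of a $(1+\epsilon)$-bi-Lipschitz chart in which $\nu=e^{-V(x)}\mathrm dy$. The chart takes values in $\mathbb R^k$, or in $\{y_1\ge0\}$ if $x\in\partial\M$. To construct it, start with coordinates that are isometric at $x$, and let $w$ be the density of $\nu$ in them. Replace $y_1$ by $\int_0^{y_1}w(t,y_2,\dots,y_k)\d t/w(0)$, and shrink the neighborhood.

\emph{Lower bounds.} Stam's inequality, that is, the Euclidean log-Sobolev inequality \cite[Section 6.2]{BGL}, states that a probability density $\psi$ on $\mathbb R^k$ satisfies
\[
\int\frac{|\nabla\psi|^2}\psi\ge2\pi ek\exp\Big(\frac2k\int\psi\ln\psi\Big).
\]
Using even reflection at boundary points, we get $I(\mu)\ge(1+\epsilon)^{-2}\Theta_\infty(D(\mu))$ for $\mu$ supported in one chart. Cover $\M$ by finitely many charts and apply \eqref{eq:IMS}. Since $D$ is convex and $\Theta_\infty$ is convex and increasing, every $\mu$ satisfies
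\[
I(\mu)\ge(1+\epsilon)^{-2}\Theta_\infty(D(\mu))-C_\epsilon.
\]
This is the required lower bound on $\Theta$. By \eqref{eq:chain} and Jensen's inequality, every measure in $\mathcal C_{S_n}(a_n,r)$ has Fisher information at least $n[(1+\epsilon)^{-2}\Theta_\infty(\alpha_n-r/n)-C_\epsilon]$. Proposition \ref{prop:dens} now gives the lower bound on $\Isym$.

\emph{Upper bounds.} By truncating and rescaling a Gaussian, choose a smooth, even, compactly supported density $\psi$ on $\mathbb R$ with
\[
\int\psi\ln\psi=0,\qquad J:=\int\psi'^2/\psi\le2\pi e(1+\epsilon).
\]
Work in the chart at a point where $\tilde V=V^*$. Small dilates of $\psi^{\otimes k}$, restricted to the half-space and renormalized if necessary, show that $\Theta(\alpha)\le(1+\epsilon)^3\Theta_\infty(\alpha)$ for large $\alpha$.

Put $N=nk$ and $f=\psi^{\otimes N}$, so that $\int|\nabla f|\le\sqrt{NJ}$. Write $|\cdot|$ for Lebesgue measure. By the law of large numbers,
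\[
\int_{e^{-N\epsilon}}^{e^{N\epsilon}}|\{f>t\}|\d t\to1.
\]
Levels with $|\{f>t\}|<e^{-2N\epsilon}$ contribute at most $e^{-N\epsilon}$ to this integral. By the coarea formula, some set $B=\{f>t\}$ has $e^{-2\epsilon}\le|B|^{1/N}\le e^\epsilon$ and Euclidean perimeter at most $(1+o(1))\sqrt{NJ}\,|B|$. This set is invariant under permutations and sign changes, and its coordinates are bounded independently of $n$.

Let $\tau=e^{-(\alpha_n-V^*)/k}|B|^{-1/N}$, which tends to $0$. For large $n$, the set $\tau B$, intersected with the product of half-spaces if necessary, fits in the product chart. It defines a symmetric set of measure $\tau^N|B|e^{-nV^*}=a_n$. Its perimeter is at most
\[
(1+\epsilon+o(1))\frac{\sqrt{NJ}}\tau\,a_n\le\big((1+\epsilon)^{3/2}e^\epsilon+o(1)\big)a_n\sqrt{n\Theta_\infty(\alpha_n)}.
\]
Letting $\epsilon\downarrow0$ completes the proof of Theorem \ref{thm:sym}.\qed

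\section*{Appendix A: Proof of Lemma \ref{lem:cont}}

We first show that entropy can be raised at a small cost in Fisher information. Let $L>1$, and let $\mu=u^2\nu\in\mathcal K_L$ with $u\ge0$ and $D(\mu)\ge1/L$. For $0\le\theta\le1/2$, put $u_\theta=(u-\theta)_+/z_\theta$, where $z_\theta=\|(u-\theta)_+\|_2\in[1-\theta,1]$. Let $\mu^\theta=u_\theta^2\nu$. We claim that
\begin{equation}\label{eq:sharpen}
I(\mu^\theta)\le(1-\theta)^{-2}I(\mu),\qquad D(\mu^\theta)\ge D(\mu)+c_L\theta
\end{equation}
for some $c_L>0$ independent of $\mu$.

The first bound is clear. Differentiation gives $\frac{\mathrm d}{\mathrm d\theta}D(\mu^\theta)=2Q(u_\theta)/z_\theta$, where, for $v\ge0$ with $\|v\|_2=1$,
\begin{align*}
Q(v)&:=\int v\big(D(v^2\nu)-\ln v^2\big)\d\nu\\
&\phantom{:}=\iint v(x)v(y)\big(v(x)-v(y)\big)\ln\frac{v(x)}{v(y)}\d\nu(x)\d\nu(y)\ge0.
\end{align*}
So it suffices to bound $Q(v)$ away from zero when $v^2\nu\in\mathcal K_{4L}$ and $D(v^2\nu)\ge1/L$. Suppose that $Q(v_m)\to0$ in this class. By compactness, we may assume that $v_m\to v$ in $L^2$ and $D(v_m^2\nu)\to D_\infty\ge1/L$. Then
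\[
0=\lim_mQ(v_m)=Q(v)+\big(D_\infty-D(v^2\nu)\big)\int v\d\nu,
\]
and both terms are nonnegative. From $Q(v)=0$ we see that $v$ is a multiple of an indicator. As $v\in W^{1,2}$ and $\M$ is connected, $v\equiv1$. Then $D_\infty=0$, a contradiction. This proves \eqref{eq:sharpen}.

Now let $J>\lim_{\epsilon\downarrow0}\Theta(\alpha-\epsilon,R+\epsilon)$. By monotonicity, it suffices to prove $\lim_{\epsilon\downarrow0}\Theta(\alpha+\epsilon,R)\le J$. For each large $m$, choose a family that is feasible for $(\alpha-1/m,R+1/m)$ and has cost at most $J$. Three atoms suffice: the weights with the same total mass, mean entropy and cost form a polytope, and the concave function $H$ is minimized at a vertex.

Along a subsequence, the weights converge to some $\lambda$ with $H(\lambda)\le R$. Couple the random label $W_m$ of the $m$th family with $W\sim\lambda$ so that $\mathbb P(W_m\ne W)\to0$. Average the measures of the family conditionally on $W$. This gives families with the fixed weights $\lambda$ and cost at most $J$. By \eqref{eq:mix}, their mean entropy is at least $\alpha-1/m-H(W_m|W)=\alpha-o(1)$.

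If this mean is ever at least $2\alpha$, we are done. Otherwise, for large $m$, some $w$ with $\lambda_w>0$ has $\alpha/2\le D(\mu_w)\le2\alpha/\lambda_w$ and $I(\mu_w)\le J/\lambda_w$. Apply \eqref{eq:sharpen} to this measure and take $m$ large. For some $c>0$ and all $\theta\in(0,1/2]$, we obtain $\Theta(\alpha+c\theta,R)\le(1-\theta)^{-2}J$. Let $\theta\downarrow0$.\qed

\section*{Appendix B: Proof of Corollary \ref{cor}}

\emph{Statement 1.} Minimizers satisfy the hypothesis by Theorem \ref{thm:price} with $R=\ln2$. Suppose that $\mathsf N(A_n)\le e^{nR}$ infinitely often, for some $0\le R<R^*(\alpha)$. Theorem \ref{thm:price} then gives $\Theta(\alpha,R)\le\breve\Theta(\alpha)$, contrary to the definition of $R^*(\alpha)$. The last assertion is Theorem \ref{thm:price} with $R=R^*(\alpha)$.

\emph{Statement 2.} Choose $\alpha_0>0$ with $K(\alpha_0)<K_P$. For $\alpha\le\alpha_0$, convexity gives $\breve\Theta(\alpha)\le2\alpha K(\alpha_0)$. By Lemma \ref{lem:zero}, this is less than $\Theta(\alpha)$ for small $\alpha$, so $R^*(\alpha)>0$.

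Let $c\le\alpha_0$ and $e^{-cn}\le a\le c$, and put $m=\lceil\ln(1/a)/\alpha_0\rceil\le n$. Using sets that depend only on the first $m$ coordinates, we have $I_n(a)\le I_m^{\mathrm{sym}}(a)$. By Theorem \ref{thm:sym} in dimension $m$, $I_m^{\mathrm{sym}}(a)/\IG(a)\to\sqrt{K(\alpha_0)}$ as $a\to0$. By the same theorem in dimension $n$, the ratio $\Isym(a)/\IG(a)$ is arbitrarily close to $\sqrt{K_P}$ on this range once $c$ is small and $n$ is large. The stated inequality follows for small $c$.

Finally, if $\int\varphi^3\d\nu\ne0$, then \eqref{eq:third} with a small $t$ of the appropriate sign gives $K_{LS}<K_P$.\qed

\begin{thebibliography}{99}
\bibitem{AM} L. Ambrosio and A. Mondino. Gaussian-type isoperimetric inequalities in $\mathrm{RCD}(K,\infty)$ probability spaces for positive $K$. \emph{Rend. Lincei Mat. Appl.}, 27, 2016.
\bibitem{BGL} D. Bakry, I. Gentil, and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
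\bibitem{BL} D. Bakry and M. Ledoux. L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. \emph{Invent. Math.}, 123, 1996.
\bibitem{BCJ} M. Barchiesi, F. Cagnetti, and V. Julin. Double-arc rearrangement and the symmetric isoperimetric problem in Gauss space. arXiv:2610.15133, 2026.
\bibitem{BM} F. Barthe and B. Maurey. Some remarks on isoperimetry of Gaussian type. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 36, 2000.
\bibitem{Bob} S. G. Bobkov. An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. \emph{Ann. Probab.}, 25, 1997.
\bibitem{BrM} M. Braverman and D. Minzer. Optimal tiling of the Euclidean space using symmetric bodies. arXiv:2011.04071, 2020.
\bibitem{DMN} A. De, E. Mossel, and J. Neeman. Majority is stablest: discrete and SoS. \emph{Theory Comput.}, 12, 2016.
\bibitem{DM} J. D. Dixon and B. Mortimer. \emph{Permutation Groups}. Springer, 1996.
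\bibitem{Gri} A. Grigor'yan. Heat kernel upper bounds on a complete non-compact manifold. \emph{Rev. Mat. Iberoam.}, 10, 1994.
\bibitem{HM} M. Hauray and S. Mischler. On Kac's chaos and related problems. \emph{J. Funct. Anal.}, 266, 2014.
\bibitem{Led} M. Ledoux. A simple analytic proof of an inequality by P. Buser. \emph{Proc. Amer. Math. Soc.}, 121, 1994.
\bibitem{LZ} E. Lubetzky and Y. Zhao. On replica symmetry of large deviations in random graphs. \emph{Random Structures Algorithms}, 47, 2015.
\bibitem{Mil} E. Milman. The symmetric Gaussian isoperimetric problem in the plane. arXiv:2611.12456, 2026.
\bibitem{MOO} E. Mossel, R. O'Donnell, and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. \emph{Ann. of Math.}, 171, 2010.
\bibitem{Rot} O. S. Rothaus. Diffusion on compact Riemannian manifolds and logarithmic Sobolev inequalities. \emph{J. Funct. Anal.}, 42, 1981.
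\bibitem{Yu1} L. Yu. Large deviations principle for isoperimetry and its equivalence to nonlinear log-Sobolev inequalities. arXiv:2510.04030, 2025.
\bibitem{Yu2} L. Yu. Sharp small-volume isoperimetry from log-Sobolev inequalities. arXiv:2609.23537, 2026.
\bibitem{Yu3} L. Yu. Dimension-free isoperimetry near Gaussian contact points. arXiv:2610.18351, 2026.
\end{thebibliography}

\end{document}
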